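\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newcommand{\K}{\mathcal{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\done}{\hfill$\square$}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{myDef}{Definition}
\newtheorem{assum}{Assumption}

\title{A Short Regret Analysis of Online Frank-Wolfe\\ over Strongly Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Frank-Wolfe (OFW) avoids projections by solving one linear problem per
round. Wan and Zhang proved that, with line search, its regret after $T$ rounds
over a strongly convex set is $O(T^{2/3})$. Their proof controls the
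optimization error of every round by induction. We give a shorter,
self-contained proof that needs no such control. Once the surrogate losses are
shifted by constants, two telescoping sums show that the distances $d_t$ from
the decisions to the surrogate minimizers satisfy
$\sum_t d_t^3=O(\eta\sum_t d_t)$, where $\eta$ is the learning rate. H\"older's
inequality then gives the theorem, for the same algorithm and parameter and with
a smaller constant. The same argument also yields their two bounds for strongly
convex losses.
\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner commits in round $t=1,\dots,T$ to
a point $\x_t$ of a convex set $\K$, and only then sees the convex loss $f_t$ it
has to pay. Its performance is measured by the regret
\[
R(T)=\sum_{t=1}^T f_t(\x_t)-\min_{\x\in\K}\sum_{t=1}^T f_t(\x).
\]
Projected gradient steps give $R(T)=O(\sqrt T)$ \citep{Zinkevich03}, but
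projecting onto $\K$ can cost much more than minimizing a linear function over
it. Online Frank-Wolfe (OFW) \citep{HK12,Hazan16} needs only the latter
operation. It collects the observed gradients in a quadratic surrogate $F_t$,
takes one Frank-Wolfe (FW) step \citep{FW56} on $F_t$, and has regret
$O(T^{3/4})$. The main theorem of \citet[Theorem~1]{WZ21} states that choosing
the step by line search lowers the regret to $O(T^{2/3})$ when $\K$ is strongly
convex.

Most of their proof goes into showing that the error in minimizing the surrogate
is $O(t^{-2/3})$ in every round $t$. This takes a stability estimate for the
surrogate minimizers, a contraction lemma quoted from \citet{GH15}, and an
induction with three cases, whose rate and constant must be guessed beforehand.
The regret, however, depends on the errors only through a sum. This suggests
bounding that sum directly.

We show that doing so removes the induction, its cases and the stability
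estimate. Let $d_t$ be the distance from $\x_t$ to the minimizer of $F_t$, and
add constants to the surrogates so that $F_t(\x_t)=F_{t-1}(\x_t)$. For an
$\alpha_K$-strongly convex set, gradients bounded by $G$ and learning rate
$\eta$, we prove
\begin{equation}\label{eq:chain}
\frac{\alpha_K}{4}\sum_{t=1}^T d_t^3
\;\le\;\sum_{t=1}^T\bigl(F_t(\x_t)-F_t(\x_{t+1})\bigr)
\;\le\;-\min_{\K}F_T
\;\le\;\eta G\sum_{t=1}^T d_t .
\end{equation}
The first inequality comes from testing one step size, and the other two
telescope. Comparing the two ends shows that $d_t$ is $O(\sqrt\eta)$ on average.
Since $-\min_\K F_T$ also controls $\eta R(T)$, the regret is
$O(1/\eta+T\sqrt\eta)$.

The other two theorems of \citet{WZ21}, which concern a variant for strongly
convex losses (SC-OFW), originally needed an induction each. Here they follow by
changing the weights and the exponent in (\ref{eq:chain}). Table~\ref{tab} lists
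the bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Set $\K$ & \citet{WZ21} & This paper\\
\hline
OFW with line search & strongly convex
& $\frac{11}{4}G\sqrt{C_1}(T+2)^{2/3}$
& $\frac{7}{6}G\sqrt{C_1}(T+2)^{2/3}$\\
\hline
SC-OFW & strongly convex
& $C_2\sqrt{2T}+\frac{C_2}{2}\ln T+GD$ & $C_2\sqrt{2T}$\\
\hline
SC-OFW & convex
& $\frac{3\sqrt2}{8}C_3T^{2/3}+\frac{C_3}{8}\ln T+GD$
& $\frac18C_3T^{2/3}$\\
\hline
\end{tabular}
\caption{Regret bounds for identical algorithms and parameters. The constants
$C_1,C_2,C_3$ are those of Wan and Zhang, and are recalled in
Theorems~\ref{thm1}--\ref{thm3}.}
\label{tab}
\end{table}

\section{Related Work}
We concentrate on analyses of OFW and on the sources of our ingredients.

The scheme of bounding the surrogate error round by round goes back to
\citet{HK12}. It is followed by \citet{WZ21}, and by \citet{GK20}, who
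independently obtained $O(T^{2/3})$ regret for strongly convex losses over
general sets. An extension to delayed feedback \citep{Wan22} treats strongly
convex sets through the same contraction lemma of \citet{GH15}.
\citet{Mhammedi22} attains $\widetilde O(\sqrt T)$ regret over these sets with a
different algorithm. For convex losses over general sets, $T^{3/4}$ is now known
to be the best dimension-free rate with one linear optimization per round
\citep{Aggarwal26,Sinha26,WGKT26b}.

The closest simplification we know is due to \citet{WGKT26a}. They analyze OFW
with preset step sizes over general convex sets by a potential found through
semidefinite programming, and obtain the $T^{3/4}$ rate. Up to scaling, their
potential is our $-\min_\K F_t$ plus a multiple of the squared distance to the
minimizer, and its increments are bounded by a sum-of-squares certificate. So
this quantity, and the idea of amortizing the error of OFW, already appear in
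their work. Their theorem does not use the curvature of $\K$, and our argument
needs neither the distance term nor a certificate. Also close is the dynamic
regret analysis of \citet{WZS23}, who sum one-step FW inequalities for smooth
losses, over strongly convex sets among others, and charge the total to the
variation of the losses. In (\ref{eq:chain}) the total is instead charged to the
same distances that we want to bound.

Taken separately, the inequalities in (\ref{eq:chain}) rest on known ideas. The
last is the be-the-leader argument \citep{KV05}. The first is a variant of the
one-step estimate of \citet{GH15}. We borrow their device of perturbing the
midpoint of the FW segment, and the use of curvature in FW goes back to
\citet{LP66}. Measuring progress by distance lets us dispense with their two
step-size regimes. Our contribution is to close these inequalities into the
self-bounding chain (\ref{eq:chain}), which we have not seen elsewhere.

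\section{Main Results}
After fixing the setting, we recall the two algorithms of \citet{WZ21} and state
what we prove about each.

\subsection{Preliminaries}
Throughout, $\K$ is a nonempty compact convex subset of a Euclidean space with
norm $\|\cdot\|$. The losses are convex, and $\g_t=\nabla f_t(\x_t)$.

\begin{myDef}\label{def:fun}
For $\lambda>0$, a function $f$ is $\lambda$-strongly convex on $\K$ if
$f(\y)\ge f(\x)+\langle\nabla f(\x),\y-\x\rangle+\frac\lambda2\|\y-\x\|^2$
whenever $\x,\y\in\K$.
\end{myDef}

\begin{myDef}\label{def:set}
For $\alpha_K>0$, the set $\K$ is $\alpha_K$-strongly convex if it contains
$\gamma\x+(1-\gamma)\y+\gamma(1-\gamma)\frac{\alpha_K}{2}\|\x-\y\|^2\z$
whenever $\x,\y\in\K$, $\gamma\in[0,1]$ and $\|\z\|=1$.
\end{myDef}
Only the case $\gamma=1/2$ will be used:
\begin{equation}\label{eq:mid}
\frac{\x+\y}{2}+\frac{\alpha_K}{8}\|\x-\y\|^2\,\z\in\K .
\end{equation}
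The assumptions are those of \citet{WZ21}, with their Lipschitz condition
written in the form in which they use it.

\begin{assum}\label{as:D}
Any two points of $\K$ are at distance at most $D$.
\end{assum}
\begin{assum}\label{as:G}
The gradients satisfy $\|\g_t\|\le G$ for all $t$.
\end{assum}

We call $F$ a \emph{$\beta$-quadratic} if $\beta>0$ and
$F(\x)-\frac\beta2\|\x\|^2$ is affine. An \emph{FW step} on $F$ from $\x\in\K$
picks any minimizer $\bv$ of $\langle\nabla F(\x),\cdot\rangle$ over $\K$, and
moves to the point $\x^+=\x+\sigma(\bv-\x)$, where $\sigma\in[0,1]$ minimizes
\begin{equation}\label{eq:line}
F(\x+\sigma(\bv-\x))-F(\x)
=\sigma\langle\nabla F(\x),\bv-\x\rangle+\frac{\beta\sigma^2}{2}\|\bv-\x\|^2 .
\end{equation}
The right side is exactly the line search objective of \citet{WZ21}. Adding a
constant to $F$ does not change the step.

\subsection{OFW with Line Search}
OFW with line search is Algorithm~\ref{alg} with the $2$-quadratic surrogates
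\begin{equation}\label{eq:F1}
F_t(\x)=\eta\sum_{\tau=1}^t\langle\g_\tau,\x-\x_\tau\rangle+\|\x-\x_1\|^2 .
\end{equation}
Wan and Zhang write $\langle\g_\tau,\x\rangle$ where we write
$\langle\g_\tau,\x-\x_\tau\rangle$. The difference is constant in $\x$, so the
decisions are the same.

\begin{algorithm}[t]
\caption{Common form of OFW with line search and SC-OFW \citep{WZ21}}
\label{alg}
\begin{algorithmic}[1]
\STATE Start from any $\x_1\in\K$
\FOR{$t=1,\dots,T$}
\STATE Play $\x_t$ and observe $\g_t$
\STATE Form $F_t$ by (\ref{eq:F1}) for OFW, or by (\ref{eq:F2}) for SC-OFW
\STATE Obtain $\x_{t+1}$ by one FW step on $F_t$ from $\x_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our only lemma says that an FW step gains at least a multiple of the cubed
distance to the minimizer.

\begin{lem}\label{lem}
Let $\K$ be $\alpha_K$-strongly convex, let $F$ be a $\beta$-quadratic, and let
$\y$ minimize $F$ over $\K$. An FW step from any $\x\in\K$ satisfies
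\[
F(\x)-F(\x^+)\ge\frac{\alpha_K\beta}{8}\|\x-\y\|^3 .
\]
\end{lem}

From it we obtain a regret bound for every learning rate.

\begin{thm}\label{thm1}
Let $\K$ be $\alpha_K$-strongly convex. For every $\eta>0$, OFW with line search
satisfies
\begin{equation}\label{eq:anyeta}
R(T)\le\frac{D^2}{\eta}+2GT\sqrt{\frac{\eta G}{\alpha_K}} .
\end{equation}
In particular, for $\eta=\frac{D}{2G(T+2)^{2/3}}$ and
$C_1=\max\bigl(4D^2,\frac{4096}{3\alpha_K^2}\bigr)$,
\begin{equation}\label{eq:tuned}
R(T)\le G\Bigl(2D+\sqrt{2D/\alpha_K}\Bigr)(T+2)^{2/3}
\le\frac76\,G\sqrt{C_1}\,(T+2)^{2/3}.
\end{equation}
\end{thm}
This contains Theorem~1 of \citet{WZ21}, where the factor is $11/4$. For small
$\alpha_K$, the middle expression also improves their dependence on the
curvature from $1/\alpha_K$ to $\sqrt{D/\alpha_K}$. As before, the algorithm
need not know $\alpha_K$.

\subsection{SC-OFW for Strongly Convex Losses}
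For $\lambda$-strongly convex losses, SC-OFW is Algorithm~\ref{alg} with the
$\lambda t$-quadratic surrogates
\begin{equation}\label{eq:F2}
F_t(\x)=\sum_{\tau=1}^t\Bigl(\langle\g_\tau,\x-\x_\tau\rangle
+\frac\lambda2\|\x-\x_\tau\|^2\Bigr),
\end{equation}
which again differ from the original ones by constants. The next two results
imply Theorems~2 and~3 of \citet{WZ21}.

\begin{thm}\label{thm2}
Let the losses be $\lambda$-strongly convex and let $\K$ be $\alpha_K$-strongly
convex. With
$C_2=\max\bigl(\frac{4(G+\lambda D)^2}{\lambda},\frac{288\lambda}{\alpha_K^2}\bigr)$,
SC-OFW satisfies
\[
R(T)\le4\sqrt{\frac{G^3}{\alpha_K\lambda}}\,\sqrt{2T}\le C_2\sqrt{2T}.
\]
\end{thm}

\begin{thm}\label{thm3}
Let the losses be $\lambda$-strongly convex, with no curvature assumption on
$\K$. With $C_3=\frac{16(G+\lambda D)^2}{\lambda}$, SC-OFW satisfies
\[
R(T)\le\frac32\Bigl(\frac{2G^4D^2}{\lambda}\Bigr)^{1/3}T^{2/3}
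\le\frac{C_3}{8}\,T^{2/3}.
\]
\end{thm}

\section{Theoretical Analysis}
Sections~\ref{sec:thm1} and~\ref{sec:lem} together form the complete proof of
the main theorem. Theorem~\ref{thm3} is proved in the appendix. For either
algorithm, put $\y_0=\x_1$ and, for $t\ge1$,
\[
\y_t=\argmin_{\x\in\K}F_t(\x),\qquad d_t=\|\x_t-\y_t\|,\qquad
S=\sum_{t=1}^T d_t .
\]
In both cases $F_0(\x_1)=\min_\K F_0=0$.

\subsection{Proof of Theorem~\ref{thm1}}\label{sec:thm1}
We bound $-F_T(\y_T)$ from both sides. Since $\y_{t-1}$ minimizes $F_{t-1}$,
\[
F_t(\y_t)=F_{t-1}(\y_t)+\eta\langle\g_t,\y_t-\x_t\rangle
\ge F_{t-1}(\y_{t-1})-\eta Gd_t ,
\]
and summing over $t$ gives
\begin{equation}\label{eq:upper}
-F_T(\y_T)\le\eta GS .
\end{equation}
Next, Lemma~\ref{lem} with $\beta=2$ and the identity
$F_t(\x_t)=F_{t-1}(\x_t)$ give
\begin{equation}\label{eq:lower}
\frac{\alpha_K}{4}\sum_{t=1}^T d_t^3
\le\sum_{t=1}^T\bigl(F_{t-1}(\x_t)-F_t(\x_{t+1})\bigr)
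=-F_T(\x_{T+1})\le-F_T(\y_T).
\end{equation}
By H\"older's inequality, (\ref{eq:lower}) and (\ref{eq:upper}),
\[
S^3\le T^2\sum_{t=1}^T d_t^3\le\frac{4\eta GT^2}{\alpha_K}\,S,
\qquad\text{so}\qquad S\le2T\sqrt{\frac{\eta G}{\alpha_K}} .
\]
Finally, for any $\x^\ast\in\K$, convexity and (\ref{eq:upper}) give
\[
\sum_{t=1}^T\bigl(f_t(\x_t)-f_t(\x^\ast)\bigr)
\le\sum_{t=1}^T\langle\g_t,\x_t-\x^\ast\rangle
=\frac{\|\x^\ast-\x_1\|^2-F_T(\x^\ast)}{\eta}
\le\frac{D^2}{\eta}+GS .
\]
This proves (\ref{eq:anyeta}). Substituting $\eta$ and using $T\le T+2$ gives
the first bound in (\ref{eq:tuned}). The second follows from $2D\le\sqrt{C_1}$
and $1/\alpha_K\le\sqrt{C_1}/36$. \done

\subsection{Proof of Theorem~\ref{thm2}}
The surrogates (\ref{eq:F2}) also satisfy $F_t(\x_t)=F_{t-1}(\x_t)$. Dropping
the new quadratic term shows that $F_t(\y_t)\ge F_{t-1}(\y_{t-1})-Gd_t$. By
Definition~\ref{def:fun},
$\sum_t(f_t(\x_t)-f_t(\x^\ast))\le-F_T(\x^\ast)\le-F_T(\y_T)$ for every
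$\x^\ast\in\K$. The same two telescoping sums therefore give, for any convex
$\K$,
\begin{equation}\label{eq:sc}
\sum_{t=1}^T\bigl(F_t(\x_t)-F_t(\x_{t+1})\bigr)\le-F_T(\y_T)\le GS
\qquad\text{and}\qquad R(T)\le GS .
\end{equation}
Lemma~\ref{lem} with $\beta=\lambda t$ now yields
$\frac{\alpha_K\lambda}{8}\sum_t t\,d_t^3\le GS$. By H\"older's inequality,
\[
S^3\le\Bigl(\sum_{t=1}^T t^{-1/2}\Bigr)^2\sum_{t=1}^T t\,d_t^3
\le4T\cdot\frac{8G}{\alpha_K\lambda}\,S .
\]
Hence $S\le4\sqrt{2GT/(\alpha_K\lambda)}$, which gives the first bound. The
second holds because
$C_2^4\ge(4G^2/\lambda)^3\cdot288\lambda/\alpha_K^2
\ge4^4G^6/(\alpha_K\lambda)^2$. \done

\subsection{Proof of Lemma~\ref{lem}}\label{sec:lem}
Write $d=\|\x-\y\|$, $\p=\nabla F(\x)$ and $\Gamma=\langle\p,\x-\bv\rangle$. An
FW step never increases $F$, so we may assume $d>0$. We will compare the line
search with the step size
\[
\sigma=\alpha_Kd/4 .
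\]
This is at most $1$. Indeed, if $\Delta\ge d$ is the exact diameter of $\K$,
then (\ref{eq:mid}) with $\pm\z$ gives two points of $\K$ at distance
$\alpha_K\Delta^2/4$, which forces $\alpha_K\Delta\le4$.

We have $\p=\nabla F(\y)+\beta(\x-\y)$, and
$\langle\nabla F(\y),\x-\y\rangle\ge0$ because $\y$ is the minimizer. Thus
$\langle\p,\x-\y\rangle\ge\beta d^2$. By the choice of $\bv$ and by
Cauchy--Schwarz, respectively,
\begin{equation}\label{eq:gap}
\Gamma\ge\beta d^2\qquad\text{and}\qquad\|\p\|\ge\beta d .
\end{equation}
By (\ref{eq:mid}), the point
$\frac{\x+\bv}{2}-\frac{\alpha_K}{8}\|\x-\bv\|^2\frac{\p}{\|\p\|}$ lies in $\K$,
so its inner product with $\p$ is at least $\langle\p,\bv\rangle$. Rearranging,
\begin{equation}\label{eq:curv}
\Gamma\ge\frac{\alpha_K}{4}\|\p\|\,\|\x-\bv\|^2\ge\sigma\beta\|\x-\bv\|^2 .
\end{equation}
Using (\ref{eq:line}), (\ref{eq:curv}) and (\ref{eq:gap}) in turn,
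\begin{equation}\label{eq:prog}
F(\x)-F(\x^+)\ge\sigma\Gamma-\frac{\beta\sigma^2}{2}\|\x-\bv\|^2
\ge\frac{\sigma\Gamma}{2}\ge\frac{\sigma\beta d^2}{2},
\end{equation}
and the right side equals $\alpha_K\beta d^3/8$. \done

\section{Conclusion and Future Work}
The $O(T^{2/3})$ regret of OFW over strongly convex sets follows from a one-step
estimate, two telescoping sums and H\"older's inequality. So do both regret
bounds for SC-OFW. The per-round error bounds of \citet{WZ21} are neither used
nor reproved.

The telescoping sums do not depend on how $\x_{t+1}$ is computed. Any update
whose progress on $F_t$ is at least a multiple of a power $d_t^q$ with $q>1$ can
therefore be analyzed in the same way. We leave open whether the argument also
shortens the analyses of the delayed, bandit and distributed versions of OFW.

\appendix
\section{Proof of Theorem~\ref{thm3}}
In the notation of Section~\ref{sec:lem}, inequality (\ref{eq:gap}) holds for
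any convex $\K$. For the step size $\sigma=d^2/D^2\le1$, it gives
$\Gamma\ge\beta d^2\ge\sigma\beta\|\x-\bv\|^2$, which replaces (\ref{eq:curv}).
So (\ref{eq:prog}) holds with this $\sigma$, and
\[
F(\x)-F(\x^+)\ge\frac{\beta d^4}{2D^2}.
\]
Taking $\beta=\lambda t$ and using (\ref{eq:sc}), we get
$\frac{\lambda}{2D^2}\sum_t t\,d_t^4\le GS$. By H\"older's inequality,
\[
S^4\le\Bigl(\sum_{t=1}^T t^{-1/3}\Bigr)^3\sum_{t=1}^T t\,d_t^4
\le\frac{27T^2}{8}\cdot\frac{2GD^2}{\lambda}\,S .
\]
Thus $S\le\frac32(2GD^2/\lambda)^{1/3}T^{2/3}$, and $R(T)\le GS$ gives the first
bound. The second follows from $\frac32\cdot2^{1/3}<2$ and
\[
\Bigl(\frac{G^4D^2}{\lambda}\Bigr)^{1/3}
=\frac{G^{4/3}(\lambda D)^{2/3}}{\lambda}
\le\frac{(G+\lambda D)^2}{\lambda}=\frac{C_3}{16}. \tag*{$\square$}
\]

\end{document}
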